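\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\let\epsilon\varepsilon

\title{A Short Regret Analysis of the\\ Finite-Horizon Gittins Index Strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Lattimore's finite-time regret bounds for the finite-horizon Gittins index strategy with Gaussian noise and a flat prior. The proof needs no sharp approximation of the index and no peeling argument. Instead, it compares the optimal rule for a single arm with a copy of itself running at half speed. As a by-product, the strategy is shown to attain the Lai--Robbins constant, both for the flat prior and for independent Gaussian priors.
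\end{abstract}

\section{Introduction}

A bandit strategy can be designed by Bayesian reasoning and then judged by its performance on each fixed instance. This article concerns such a guarantee for the finite-horizon Gittins index strategy. Its aim is to show that the guarantee follows quickly from the optimality property that defines the index.

There are $d$ arms with unknown means $\mu\in\R^d$. Pulling arm $I_t$ in round $t$ yields a reward with law $\cN(\mu_{I_t},1)$. With gaps $\Delta_i=\max_j\mu_j-\mu_i$, the regret of a strategy $\pi$ over $n$ rounds is
\[
R^\pi_\mu(n)=\E\Big[\sum_{t=1}^n\Delta_{I_t}\Big].
\]
The usual benchmark is UCB \citep{ACF02}, whose regret is at most a constant multiple of
\begin{equation}\label{eq:ucb}
\sum_{i:\Delta_i>0}\Big(\frac{\log n}{\Delta_i}+\Delta_i\Big).
\end{equation}
This order of growth is unavoidable for consistent strategies \citep{LR85}.

The finite-horizon index goes back to \citet{BJK56}, who used it to solve the Bayesian problem in which only one arm is unknown. Its discounted counterpart gives a Bayesian optimal strategy for any number of arms \citep{Git79}. Without discounting, pulling the arm of largest index is a heuristic \citep{Nin11}. The main theorem of \citet{Lat16} states that, with a flat prior, this heuristic has regret of order \eqref{eq:ucb}, and also of order $\sqrt{dn\log n}+\sum_i\Delta_i$.

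Lattimore's proof, the only one known to us, has three stages. First, an explicit stopping time gives a lower bound on the index that is accurate down to the coefficient of a $\log\log$ term. Second, a peeling argument of matching precision shows that the index of the best arm rarely falls far below its mean. Third, a counting argument and a symmetry lemma handle the late rounds, when the exploration bonus vanishes. Later work treats related indices: \citet{GF16} analyse an optimistic relaxation, \citet{Kau18} analyses posterior quantiles, and \citet{Rus19} gives a short derivation of the asymptotics of the discounted index, without a regret bound.

The contributions are as follows.

\paragraph{Contribution 1 {\normalfont(Section~\ref{sec:index})}}
A replacement for the first two stages. The running minimum of the index solves a least-squares problem, and feeding it the observations in pairs gives a competing solution. When the two costs are compared, the first half of the optimal cost cancels. What remains is the required bound on how far the index falls below the true mean.

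The running minimum is the prevailing charge of \citet{Web92}. See \citet{EK93} and \citet{BF03} for its general theory and its links with monotone control problems. The relation between flat priors and shift-equivariant estimators is due to \citet{Pit39}. Rescaling and batching the Gaussian one-armed problem are also familiar \citep{CR65,Kol19}. The half-speed comparison appears to be new.

\paragraph{Contribution 2 {\normalfont(Section~\ref{sec:regret})}}
A short deduction of both regret bounds for every $d$, $n$ and $\mu$, including instances with several optimal arms. We keep two ideas of \citet{Lat16}: measuring the largest shortfall of the best arm's index, and treating half of the horizon separately. The late rounds are handled using the independence of the two best arms.

\paragraph{Contribution 3 {\normalfont(Section~\ref{sec:regret} and Appendix~\ref{sec:asy})}}
A proof that the strategy is asymptotically optimal, with the exact leading constant. This was left open by \citet{Lat16} and is recorded as a conjecture by \citet{Kau18}. The proof of the main theorem does not use this part.

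\section{Bounds on the Index}\label{sec:index}

Consider an arm whose mean $\theta$ has posterior $\cN(\nu,\sigma^2)$, and whose future rewards are independent $\cN(\theta,1)$ variables given $\theta$. With $m\ge1$ rounds left, its index is
\begin{equation}\label{eq:index}
\gamma(\nu,\sigma^2,m)
=\max\Big\{\lambda:\sup_{1\le\tau\le m}\E[(\theta-\lambda)\tau]\ge0\Big\}
=\sup_{1\le\tau\le m}\frac{\E[\theta\tau]}{\E[\tau]},
\end{equation}
where $\tau$ ranges over stopping times of the future rewards. Three properties are immediate: the index is at least $\nu$ (take $\tau=1$), it is nondecreasing in $m$, and adding a constant to $\nu$ adds the same constant to the index.

Under $\P_\theta$ let $Y_1,Y_2,\ldots$ be independent $\cN(\theta,1)$ variables, with $\theta$ fixed, and let $\hat\mu_s$ be the average of the first $s$. Write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. For an integer $N\ge1$ define the \emph{shortfall}
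\[
Z(N)=\sup\Big\{\big(\theta-\gamma(\hat\mu_s,1/s,m)\big)_+\;:\;s,m\ge1,\ s+m>N\Big\}.
\]

\begin{theorem}\label{thm:index}
For all $\theta,\nu\in\R$, $\sigma^2>0$ and integers $N,m\ge1$,
\[
\text{\rm(a)}\quad \E_\theta[Z(N)^2]\le\frac{4\log N+14}{N},
\qquad\qquad
\text{\rm(b)}\quad \gamma(\nu,\sigma^2,m)\le\nu+\sqrt{2\sigma^2\log m}.
\]
\end{theorem}

We use two textbook inequalities: the Gaussian tail bound, and Doob's $L^2$ inequality for the reversed martingale of sample means. They state that for $x\ge0$ and $r\ge1$,
\begin{equation}\label{eq:tools}
\P_0\{\hat\mu_r\ge x\}\le e^{-rx^2/2},
\qquad\qquad
\E_0\Big[\sup_{s\ge r}\hat\mu_s^2\Big]\le\frac4r.
\end{equation}

The proof of (a) rests on one lemma. Fix $N$. Call a sequence $H_1\ge H_2\ge\dots\ge H_N$ a \emph{schedule} if each $H_s$ is a measurable function of $Y_1,\ldots,Y_s$, and adding a constant to all the observations adds that constant to $H_s$. One schedule is the running minimum of the index,
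\[
G_s=\min_{1\le r\le s}\gamma(\hat\mu_r,1/r,N-r+1).
\]

\begin{lemma}\label{lem:ls}
Every schedule $H$ satisfies $\sum_{s=1}^N\E_0[G_s^2]\le\sum_{s=1}^N\E_0[H_s^2]$.
\end{lemma}

\begin{proof}
For every $x\in\R$,
\[
\frac{x^2}2=\int_\R\big(\theta_+-\theta\,\ind{x+\theta\ge0}\big)\,d\theta,
\]
because the integrand equals $|\theta|$ between $0$ and $-x$ and vanishes elsewhere. The law of $H_s+\theta$ under $\P_0$ is the law of $H_s$ under $\P_\theta$. So, with $\tau_H=\sum_{s=1}^N\ind{H_s\ge0}$,
\begin{equation}\label{eq:swap}
\frac12\sum_{s=1}^N\E_0[H_s^2]
=\int_\R\E_\theta[N\theta_+-\theta\tau_H]\,d\theta
=\int_\R\E^y[N\theta_+-\theta\tau_H]\,dy.
\end{equation}
Here $\E^y$ refers to the model in which $Y_1=y$, $\theta\sim\cN(y,1)$, and $Y_2,Y_3,\ldots$ are independent $\cN(\theta,1)$ variables given $\theta$. Both equalities use Tonelli's theorem, and the second also uses the symmetry of $e^{-(y-\theta)^2/2}$ in $y$ and $\theta$.

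It remains to show that $\E^y[\theta\tau_H]\le\E^y[\theta\tau_G]$ for each $y$. Consider a player who may pull the arm up to $N$ times and may stop for good at any point. The $s$th pull earns $\theta$ and reveals only $Y_{s+1}$. Since $H$ is adapted and nonincreasing, making the $s$th pull exactly when $H_s\ge0$ is a valid rule, with expected earnings $\E^y[\theta\tau_H]$. Before the $s$th pull the posterior is $\cN(\hat\mu_s,1/s)$. Stopping earns nothing more, while continuing optimally earns $\sup_{1\le\tau\le N-s+1}\E[\theta\tau]$ under this posterior. By \eqref{eq:index}, the latter is nonnegative exactly when $\gamma(\hat\mu_s,1/s,N-s+1)\ge0$. By backward induction it is therefore optimal to stop at the first negative index, and this rule makes $\tau_G$ pulls.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
For (a), shift so that $\theta=0$, and let $k=\lfloor N/2\rfloor$. We run $G$ at half speed by setting
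\[
\tilde G_r=\frac1{\sqrt2}\,G_r\Big(\frac{Y_1+Y_2}{\sqrt2},\ldots,\frac{Y_{2r-1}+Y_{2r}}{\sqrt2}\Big),\qquad1\le r\le k.
\]
The arguments are independent standard Gaussians, so $\E_0[\tilde G_r^2]=\frac12\E_0[G_r^2]$. Adding $x$ to every observation adds $\sqrt2x$ to every argument, and hence adds $x$ to $\tilde G_r$. Therefore
\[
H_1=Y_1+\sqrt{2\log N},\qquad H_s=\min\{H_1,\tilde G_{\lfloor s/2\rfloor}\}\quad(2\le s\le N)
\]
is a schedule. We have $\E_0[H_1^2]=1+2\log N$. For $s\ge2$ we have $H_s^2\le\tilde G_{\lfloor s/2\rfloor}^2+(H_1)_-^2$, and by \eqref{eq:tools},
\[
\E_0[(H_1)_-^2]=\int_0^\infty2x\,\P_0\{H_1\le-x\}\,dx\le\frac1N\int_0^\infty2xe^{-x^2/2}\,dx=\frac2N.
\]
Each $\tilde G_r$ is used at most twice, so Lemma~\ref{lem:ls} gives
\begin{equation}\label{eq:compare}
\sum_{s=1}^N\E_0[G_s^2]\le2\log N+3+\sum_{r=1}^k\E_0[G_r^2].
\end{equation}
Both sums are finite, by Lemma~\ref{lem:ls} applied to the constant schedule $Y_1,\ldots,Y_1$. Cancelling the first $k$ terms and using that $G$ is nonincreasing, we obtain
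\[
\frac N2\,\E_0[(G_{k+1})_-^2]\le\sum_{s=k+1}^N\E_0[G_s^2]\le2\log N+3.
\]
Now let $s+m>N$. If $s\le k$, then $\gamma(\hat\mu_s,1/s,m)\ge G_{k+1}$, because $m\ge N-s+1$. If $s>k$, we use $\gamma(\hat\mu_s,1/s,m)\ge\hat\mu_s$. Hence by \eqref{eq:tools},
\[
\E_0[Z(N)^2]\le\E_0[(G_{k+1})_-^2]+\E_0\Big[\sup_{s\ge k+1}\hat\mu_s^2\Big]\le\frac{4\log N+6}N+\frac8N.
\]

Part (b) follows the usual proof of the Gaussian maximal inequality. Shift so that $\nu=0$. For any $\tau$ in \eqref{eq:index}, the weight $w=\tau/\E[\tau]$ has mean one and is at most $m$. Jensen's inequality gives, for $a>0$,
\[
\exp(a\,\E[w\theta])\le\E[we^{a\theta}]\le m\,e^{a^2\sigma^2/2}.
\]
Thus $\E[w\theta]\le\inf_{a>0}\{a^{-1}\log m+a\sigma^2/2\}=\sqrt{2\sigma^2\log m}$.
\end{proof}

\section{Regret Bounds for the Index Strategy}\label{sec:regret}

Let the $s$th pull of arm $i$ return $Y_{i,s}\sim\cN(\mu_i,1)$, with all these variables independent, and let $\hat\mu_{i,s}$ be the average of $Y_{i,1},\ldots,Y_{i,s}$. Let $T_i(t)$ count the pulls of arm $i$ in the first $t$ rounds. Whenever a round $t$ is under discussion, $m=n-t+1$ denotes the number of rounds left.

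\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Algorithm 1} (Gittins index strategy, flat prior).
Use the first $d$ rounds to pull every arm once. In each later round $t\le n$, pull an arm $i$ that maximises
\[
\gamma_i(t)=\gamma(\hat\mu_{i,s},1/s,m),\qquad\text{where }s=T_i(t-1).
\]
The order of the initial pulls and the breaking of ties are arbitrary.
\end{minipage}}
\end{center}

\begin{theorem}[\citealp{Lat16}]\label{thm:main}
There are universal constants $c,c'>0$ such that, for all $d$, $n$ and $\mu\in\R^d$, the strategy $\pi$ of Algorithm~1 satisfies
\[
R^\pi_\mu(n)\le c\sum_{i:\Delta_i>0}\Big(\frac{\log n}{\Delta_i}+\Delta_i\Big)
\qquad\text{and}\qquad
R^\pi_\mu(n)\le c'\Big(\sqrt{dn\log n}+\sum_{i=1}^d\Delta_i\Big).
\]
\end{theorem}

The theorem is trivial if all gaps vanish, or if $n\le d$, when the regret is at most $\sum_i\Delta_i$. So assume that $n>d\ge2$, and let $\Delta_{\min}$ be the smallest positive gap. Label the arms so that $\mu_1\ge\mu_2\ge\dots\ge\mu_d$; we allow $\Delta_2=0$. Put
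\[
L=4\log n+14\le17\log n,\qquad h=\lfloor n/2\rfloor\ge n/3.
\]
Let $Z_i(N)$ be the shortfall computed from $Y_{i,1},Y_{i,2},\ldots$ with $\theta=\mu_i$. Shortfalls of different arms are independent, and $\E[Z_i(N)^2]\le L/N$ for $N\le n$ by Theorem~\ref{thm:index}(a). By definition, in every round $t>d$,
\begin{equation}\label{eq:short}
\gamma_i(t)\ge\mu_i-Z_i(N)\qquad\text{whenever }T_i(t-1)+m>N.
\end{equation}
In particular this holds for $N=m$.

Two lemmas precede the proof. The first is the standard UCB count of the rounds in which the chosen arm is overestimated. Let $A$ be the set of rounds $t$ with $\Delta_{I_t}>0$ in which either $t\le d$ or $\gamma_{I_t}(t)\ge\mu_{I_t}+\Delta_{I_t}/2$.

\begin{lemma}\label{lem:over}
If $\Delta_i>0$, the expected number of rounds $t\in A$ with $I_t=i$ is at most $1+8L/\Delta_i^2$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:index}(b), each such round after the initial pull has a different sample size $s\ge1$ satisfying $\hat\mu_{i,s}+\sqrt{2\log(n)/s}\ge\mu_i+\Delta_i/2$. For $s>32\log(n)/\Delta_i^2$ this forces $\hat\mu_{i,s}\ge\mu_i+\Delta_i/4$. The expected number is therefore at most
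\[
1+\frac{32\log n}{\Delta_i^2}+\sum_{s\ge1}e^{-s\Delta_i^2/32}\le1+\frac{32(\log n+1)}{\Delta_i^2}\le1+\frac{8L}{\Delta_i^2}.\qedhere
\]
\end{proof}

The second lemma deals with underestimation. Summing the bound $\P\{Z_1(m)\ge x\}\le L/(mx^2)$ over $m$ would lose a logarithm. For two independent arms the bound is squared, and the loss disappears. Define
\[
W_m=\max\big\{Z_1(h),\ \min\{Z_1(m),Z_2(m)\}\big\}.
\]

\begin{lemma}\label{lem:under}
For every $\epsilon>0$, $\ \sum_{m=1}^n\E[W_m\ind{W_m\ge\epsilon}]\le10L/\epsilon$.
\end{lemma}

\begin{proof}
Let $x>0$ and $a=L/x^2$. By Markov's inequality and independence,
\[
\sum_{m=1}^n\P\{W_m\ge x\}\le\frac{na}h+\sum_{m=1}^n\min\Big\{1,\frac am\Big\}^2\le3a+\int_0^\infty\min\Big\{1,\frac ay\Big\}^2dy=\frac{5L}{x^2}.
\]
Now use $\E[W_m\ind{W_m\ge\epsilon}]=\epsilon\,\P\{W_m\ge\epsilon\}+\int_\epsilon^\infty\P\{W_m\ge x\}\,dx$.
\end{proof}

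\begin{proof}[Proof of Theorem~\ref{thm:main}]
Divide the rounds outside $A$ with $\Delta_{I_t}>0$ into two sets: $B$ contains those with $\Delta_{I_t}\le4W_m$, and $C$ contains the rest. Write $R_A$, $R_B$ and $R_C$ for the sums of $\Delta_{I_t}$ over the three sets, so that $R^\pi_\mu(n)=\E[R_A+R_B+R_C]$. In a round $t\in B\cup C$ the largest index is below $\mu_{I_t}+\Delta_{I_t}/2=\mu_1-\Delta_{I_t}/2$. Together with \eqref{eq:short} this gives
\begin{equation}\label{eq:low}
\Delta_{I_t}/2<\mu_1-\gamma_j(t)\le\Delta_j+Z_j(m)\qquad\text{for every arm }j.
\end{equation}

We claim that $R_C\le4(R_A+R_B)$. For $t\in C$, applying \eqref{eq:low} with $j=1$ and $j=2$ gives
\[
\Delta_{I_t}/2<\Delta_2+W_m<\Delta_2+\Delta_{I_t}/4,
\]
so every round in $C$ costs less than $4\Delta_2$. If $C$ is nonempty, let $t$ be its first round. Then $\mu_1-\gamma_1(t)>\Delta_{I_t}/2>Z_1(h)$, so \eqref{eq:short} forces
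\[
T_1(t-1)+m\le h.
\]
Thus at most $h$ rounds are left, and $R_C\le4h\Delta_2$. Also, arms other than arm $1$ have already been pulled $n-m-T_1(t-1)\ge n-h\ge h$ times. These pulls precede $C$ and each costs at least $\Delta_2$, so $R_A+R_B\ge h\Delta_2$. This proves the claim.

Since $R_B\le\sum_m4W_m\ind{W_m\ge\Delta_{\min}/4}$, the claim and Lemmas~\ref{lem:over} and~\ref{lem:under} give the first bound:
\[
R^\pi_\mu(n)\le5\,\E[R_A+R_B]\le5\sum_{i:\Delta_i>0}\Big(\Delta_i+\frac{8L}{\Delta_i}\Big)+\frac{800L}{\Delta_{\min}}.
\]

For the second bound, \eqref{eq:low} with $j=1$ gives
\[
\E[R_B+R_C]\le2\sum_{m=1}^n\E[Z_1(m)]\le2\sum_{m=1}^n\sqrt{L/m}\le4\sqrt{nL}.
\]
Arms with gap at most $\delta$ contribute at most $n\delta$ to $R_A$. Applying Lemma~\ref{lem:over} to the others gives $\E[R_A]\le n\delta+8dL/\delta+\sum_i\Delta_i$. With $\delta=\sqrt{8dL/n}$ we conclude that
\[
R^\pi_\mu(n)\le10\sqrt{dnL}+\sum_{i=1}^d\Delta_i.\qedhere
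\]
\end{proof}

\paragraph{Asymptotic regret and other priors}
Suppose instead that the arms have independent priors $\cN(\nu_i,\sigma_i^2)$ with $0<\sigma_i^2<\infty$. No initial pulls are then needed, and in every round the strategy pulls an arm whose posterior has the largest index \eqref{eq:index}. \citet{Lat16} proved the following result for these priors with an unspecified universal constant in place of $2$. The value $2$ is the one in the lower bound of \citet{LR85}.

\begin{theorem}\label{thm:asy}
Let $\pi_n$ be the index strategy for horizon $n$, with either the flat prior or fixed independent Gaussian priors as above. For every $\mu\in\R^d$,
\[
\limsup_{n\to\infty}\frac{R^{\pi_n}_\mu(n)}{\log n}\le\sum_{i:\Delta_i>0}\frac2{\Delta_i}.
\]
\end{theorem}

Appendix~\ref{sec:asy} deduces this from Theorem~\ref{thm:index}.

\section{Discussion}

The central step is \eqref{eq:compare}. Running a schedule at half speed halves each mean squared error and incurs it twice, so the cost is unchanged. The only extra cost comes from the first step, before a pair of observations is available. That step is the source of the logarithm in Theorem~\ref{thm:index}(a).

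\paragraph{Approximating the index}
The sharp two-sided estimates of \citet{Lat16} are bypassed here and are not reproved. They remain useful when the index has to be replaced by a formula in computations.

\paragraph{Other noise models}
Lemma~\ref{lem:ls} uses the invariance of the model under shifts. The half-speed comparison uses the fact that a rescaled sum of two observations is again an observation from the model. Neither property holds for Bernoulli rewards, and it would be interesting to know whether approximate versions suffice.

\appendix

\section{Proof of Theorem~\ref{thm:asy}}\label{sec:asy}

In this appendix, implied constants and the meaning of ``large'' may depend on $\mu$, the priors and $\epsilon$. Put $p_i=1/\sigma_i^2$ and $b_i=p_i(\nu_i-\mu_i)$, with $p_i=b_i=0$ for the flat prior. Let $S_{i,s}=\sum_{r=1}^s(Y_{i,r}-\mu_i)$. After $s$ pulls and with $m$ rounds left, arm $i$ has index
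\begin{equation}\label{eq:g}
g_i(s,m)=\mu_i+\frac{S_{i,s}+b_i}{p_i+s}+\frac{z(p_i+s,m)}{\sqrt{p_i+s}},
\qquad\text{where }z(q,m)=\sqrt q\,\gamma(0,1/q,m).
\end{equation}
Here $s\ge0$, except that $s\ge1$ for the flat prior. By Theorem~\ref{thm:index}(b), $0\le z(q,m)\le\sqrt{2\log m}$.

The function $z(q,m)$ is nonincreasing in $q$, as in the discounted case \citep{Yao06}. Indeed, after rescaling it is the index for the prior $\cN(0,1)$ and noise variance $q$. A player with less noise can simulate one with more by adding independent noise. Conditioning on the added noise shows that such randomisation cannot increase $\sup_\tau\E[(\theta-\lambda)\tau]$.

\begin{lemma}\label{lem:fixed}
Fix $\epsilon>0$. Let $F_i(N)$ be the event that $g_i(s,m)\le\mu_i-\epsilon$ for some $s$ and $m$ with $s+m\ge N$. Then $\P(F_i(N))=O(1/N)$.
\end{lemma}

\begin{proof}
Drop the subscript $i$. Let $r=\lceil p+\log^2N\rceil$, $M=\lceil N/2\rceil$ and $z_N=z(r,M)$. Let $\xi$ be a standard Gaussian and $\eta=\epsilon/8$. The pair $(r,M)$ occurs in the definition of $Z(M)$, so Theorem~\ref{thm:index}(a) and Markov's inequality give
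\[
\P\{\xi\ge z_N+\eta\}\le\P_0\{Z(M)\ge\eta/\sqrt r\}=O\Big(\frac{\log^3N}N\Big).
\]
On the other hand, integrating the Gaussian density over an interval of length $\eta/2$ gives
\[
\P\{\xi\ge\sqrt{2\log N}-\eta\}=\Omega\Big(\frac{\exp(\frac\eta2\sqrt{2\log N})}N\Big).
\]
The second probability eventually exceeds the first. Hence, for large $N$,
\begin{equation}\label{eq:zN}
z_N\ge\sqrt{2\log N}-\epsilon/4.
\end{equation}
(\citet{Rus19} proves an estimate of this form for the discounted index by a different method.)

We claim that for large $N$, and all $s$ and $m$ with $s+m\ge N$,
\begin{equation}\label{eq:boundary}
z(p+s,m)\sqrt{p+s}+\epsilon s-|b|>\sqrt{2s\log N}+\epsilon s/2.
\end{equation}
For $s>\log^2N$ this holds because $z\ge0$ and $(\sqrt{2s\log N}+|b|)/s$ tends to zero uniformly. For $s\le\log^2N$ we have $m\ge M$ and $p+s\le r$, so $z(p+s,m)\ge z_N$. By \eqref{eq:zN} and $\sqrt s\le s$, the left side of \eqref{eq:boundary} minus the right side is then at least
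\[
z_N(\sqrt{p+s}-\sqrt s)+\epsilon s/4-|b|.
\]
This is positive for $s>4|b|/\epsilon$. The finitely many remaining values of $s$ occur only when $p>0$, and for these it is eventually positive because $z_N\to\infty$. This proves \eqref{eq:boundary}.

By \eqref{eq:g} and \eqref{eq:boundary}, on $F(N)$ there is an $s$ with $-S_s>\sqrt{2s\log N}+\epsilon s/2$, and necessarily $s\ge1$. A union bound and \eqref{eq:tools} give $\P(F(N))\le N^{-1}\sum_{s\ge1}e^{-\epsilon^2s/8}\le8/(N\epsilon^2)$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asy}]
Assume that $\mu_1\ge\dots\ge\mu_d$ and that some gap is positive, and fix $0<\epsilon<\Delta_{\min}/3$. Call a round \emph{low} if it is not an initial pull and every index is at most $\mu_1-\epsilon$.

For a suboptimal arm $i$ let $u_i=2\log(n)/(\Delta_i-3\epsilon)^2$. For large $n$, $s>u_i$ and $m\le n$, equation \eqref{eq:g} gives
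\[
g_i(s,m)\le\mu_i+\frac{(S_{i,s})_+}s+\epsilon+(\Delta_i-3\epsilon)=\mu_1-2\epsilon+\frac{(S_{i,s})_+}s.
\]
So if arm $i$ is pulled with sample size $s>u_i$ in a round that is not low, then $S_{i,s}\ge\epsilon s$. This event has probability at most $e^{-\epsilon^2s/2}$. The expected number of pulls of arm $i$ outside low rounds is therefore at most $1+u_i+2/\epsilon^2$.

Next we show that the expected number of low rounds is $O(1)$. If $\mu_2=\mu_1$, a low round with $m$ rounds left requires both $F_1(m)$ and $F_2(m)$. By independence and Lemma~\ref{lem:fixed} this has probability $O(1/m^2)$, which is summable.

If $\mu_2<\mu_1$, let $t$ be the first low round, supposing there is one. If $T_1(t-1)+m\ge n/2$, then $F_1(\lceil n/2\rceil)$ occurs, which has probability $O(1/n)$. Otherwise suboptimal arms were pulled more than $n/2$ times before round $t$. One of them was then pulled with sample size $s>n/(2d)-1$ in a round that was not low. For large $n$ such an $s$ exceeds every $u_i$, so this has probability at most $d\sum_{s>n/(2d)-1}e^{-\epsilon^2s/2}=O(1/n)$. Thus a low round exists with probability $O(1/n)$, and there are at most $n$ of them.

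In both cases
\[
R^{\pi_n}_\mu(n)\le\sum_{i:\Delta_i>0}\frac{2\Delta_i\log n}{(\Delta_i-3\epsilon)^2}+O(1).
\]
Divide by $\log n$, let $n\to\infty$, and then let $\epsilon\to0$.
\end{proof}

\end{document}
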